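\documentclass[11pt]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\bh}{\mathbf h}
\newcommand{\bg}{\mathbf g}
\newcommand{\bv}{\mathbf v}
\newcommand{\bs}{\mathbf s}
\newcommand{\bq}{\mathbf q}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bth}{{\bm\theta}}
\newcommand{\bet}{{\bm\eta}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\score}{sc}
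\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{A law of robustness for general DNNs in directed acyclic graphs with arbitrary weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How large must a deep feedforward neural network (DNN) be in order to fit data and remain stable against input perturbations? The law of robustness of Bubeck and Sellke answers this question for polynomially bounded weights, and for general Lipschitz activation functions it fails without a bound on the weights. We prove that for continuous piecewise linear activation functions no such bound is needed, on any directed acyclic graph. If a network with $W$ parameters, $S$ arcs and depth $L$ fits labels on $n$ Gaussian points in dimension $d$ appreciably better than a constant does, then its Lipschitz constant is at least of order $\min\{\sqrt d,\sqrt{nd/(WL\log S)}\}$. The reciprocal of this quantity bounds the radius at which the network can classify the points robustly, whatever its Lipschitz constant. Both bounds are attained, up to logarithmic factors, at depths up to $\sqrt n$. The proof carries un-rectifying analysis from the input space to the parameter space. For every input distribution, the unbounded parameter space splits into $(S^L/\varepsilon)^{O(W)}$ cells, on each of which all but an $\varepsilon$-fraction of the inputs have a fixed activation pattern.
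\end{abstract}

\section{Introduction}

A deep feedforward neural network (DNN) is expected both to fit its data and to be stable against perturbations of its input. Hwang and Tung \cite{HT} studied these two properties for networks on directed acyclic graphs (DAGs) by the un-rectifying method. They explained fitting by the refinement of a partition of the input space, and they derived stability from a smallness condition on the weights, which they interpreted as sparsity. This leaves the question of when the two properties can hold together. Networks of unlimited size can approximate every stable map while remaining stable \cite{Goujon,MFS}, so the question is one of size.

Bubeck, Li and Nagaraj \cite{BLN} conjectured an answer for one hidden layer: a network with $P$ neurons and arbitrary weights that fits $n$ generic data points has Lipschitz constant at least of order $\sqrt{n/P}$. Bubeck and Sellke \cite{BS} proved a law of this kind for general architectures, assuming that the weights are polynomially bounded. They also showed that the assumption cannot be dropped at depth three, for a specially built Lipschitz activation function. For continuous piecewise linear (CPWL) activation functions, Shmalo \cite{Shmalo} removed the assumption in the case of one hidden layer. To our knowledge, the law has been open for ReLU networks with two or more hidden layers and arbitrary weights.

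The difficulty is that one unbounded weight can hold arbitrarily many digits, so the parameter space cannot be replaced by a grid. Counting patterns on finite samples does give a bound on the VC dimension that is free of the weights. Stability, however, is decided on sets of exponentially small measure, which samples of moderate size do not see. We resolve this by refining a partition of the \emph{parameter} space. For a DAG with $W$ parameters, $S$ arcs and depth $L$, we obtain the following.

\begin{itemize}
\item For every input distribution, $\R^W$ can be divided into $(S^L/\varepsilon)^{O(W)}$ cells such that all networks in a cell have the same un-rectifying pattern outside one common set of inputs of measure at most $\varepsilon$ (Theorem~\ref{partition}).
\item On $n$ points from a concentrated distribution in $\R^d$, every choice of weights that fits the labels better than a constant, by a fixed margin, satisfies
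\begin{equation}\label{law}
\Lip(\cN_\bth)\ \ge\ c\,\min\Big\{\sqrt d,\ \sqrt{\frac{nd}{WL\log S}}\Big\}.
\end{equation}
The same argument bounds the radius of robust classification, without any Lipschitz assumption. It also covers mixtures of such distributions, and graphs or sparsity patterns chosen after seeing the data (Theorem~\ref{main}, Corollaries~\ref{lawcor} and~\ref{sparse}).
\item The dependence on $n$, $d$, $W$ and $L$ in (\ref{law}) is sharp up to logarithmic factors. For $L\le\sqrt n$, fitting random labels with Lipschitz constant $\Lambda$ takes $nd/(\Lambda^2L)$ weights, up to such factors (Theorem~\ref{upper}, Corollary~\ref{sharp}).
\end{itemize}

Thus, stable interpolation costs a factor of about $d$ in the product of size and depth, compared with interpolation alone. Large weights cannot pay this cost, whereas depth can.

Section~\ref{sec:rw} discusses earlier work. Section~\ref{sec:dag} sets up the networks and their un-rectified form. Section~\ref{sec:prop} establishes the three results, and Section~\ref{sec:con} lists what remains open. The longer proofs are in the appendices.

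\medskip\noindent\textbf{Notation:}\\
Vectors are set in bold, $\|\cdot\|$ is the Euclidean norm, and $\sgn$ takes values in $\{-1,0,1\}$. The volume of the parallelepiped spanned by a family of vectors is written $\vol$; it equals $1$ for the empty family. The letters $c$ and $C$, and the symbol $O(\cdot)$, refer to positive absolute constants.

\section{Related works}\label{sec:rw}

The proof in \cite{BS} covers the function class by a net in the uniform norm and applies concentration of measure to each member of the net. The bound on the weights enters through the size of the net. We keep the concentration step and replace the net. The argument in \cite{Shmalo} rests on the fact that, with one hidden layer, kinks on different hyperplanes cannot cancel, so that the Lipschitz constant controls the coefficients. Deeper networks have no such property. Wu, Huang and Zhang \cite{WHZ} considered distributions without concentration, and von Berg et al.\ \cite{vB} extended the approach of \cite{BS} to margins of classifiers.

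A second line of work concerns robust memorization of worst-case data. Gao et al.\ \cite{Gao} showed that a class that robustly fits every separated data set, at the largest possible radius, has VC dimension $\Omega(nd)$. Bounds on the number of parameters are given in \cite{Li,KMY}. Our lower bound applies to a single random data set and to all radii above $C/\sqrt d$. Without robustness, the VC dimension of ReLU networks is of order $WL$ up to a logarithm \cite{BHLM}, and about $\sqrt n$ parameters suffice to memorize $n$ separated points \cite{VYS}. Our construction uses the bit-extraction method of those papers.

Theorem~\ref{partition} is a bound on bracketing numbers or, in geometric language, on cuttings. For half-spaces, such bounds follow from triangulations of random arrangements \cite{Clarkson,BKMS}. They extend to classes that are linear in their parameters, and to Boolean combinations of these \cite{HRS}. A network becomes linear if each path is given its own parameter, but the number of paths then appears in the exponent in place of $W$. The semialgebraic stratification of \cite{CEGS} treats the number of variables as a constant. Neither gives (\ref{law}), for which the exponent must be nearly linear in $W$.

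We use several known tools: the un-rectifying method \cite{HH}, the lifting of a DAG network to its paths \cite{GBRG}, bases of maximal volume \cite{AK}, the isolation lemma \cite{MVV}, and the leave-one-out inference argument of Kane, Lovett, Moran and Zhang \cite{KLMZ}. The new step is to combine them so that a cell is specified by a constant number of rounds of polynomial tests. The number of paths then enters only through its logarithm.

\section{DNNs and DAG representations}\label{sec:dag}

\subsection{Activation functions and architectures}

\begin{defn}
An \emph{architecture} is a finite DAG whose sources are $d$ input nodes, carrying $x_1,\dots,x_d$, and one node carrying the constant $1$. The other nodes are called \emph{units}, and each is either linear or a ReLU. The weight $w_e$ of an arc $e$ is either a fixed real number or an entry of $\bth\in\R^W$. Each entry is used on at least one arc. A unit $u$ computes
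\[
z_u=\sum_{e=(u',u)}w_e\,a_{u'},\qquad
a_u=\begin{cases}\ReLU(z_u)&\text{if $u$ is a ReLU},\\ z_u&\text{if $u$ is linear},\end{cases}
\]
where $a_{u'}$ is the value carried by $u'$. The output $\cN_\bth(\bx)$ is the value of a designated linear unit with no outgoing arcs. The \emph{level} of a node is the number of arcs on a longest path ending there. The \emph{depth} $L$ is the largest level, and $S$ is the number of arcs.
\end{defn}

We assume that $W\ge1$ and $S\ge2$. If $U$ is the number of units, then $L\le U\le S$ and $W\le S$. The parameter vector ranges over all of $\R^W$.

A point-wise CPWL activation function with $P$ pieces can be written with $O(P)$ arcs and two levels. Max-pooling over $P$ entries takes $O(P)$ arcs and $O(\log P)$ levels. Hence, the definition covers the general DNNs of \cite{HT} that are built from affine maps and CPWL activation functions, including convolutional, residual and densely connected networks. We exclude the arbitrary Lipschitz transformations also allowed there, since the example in \cite{BS} shows that the law is false for them.

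\subsection{Un-rectifying along paths}

Un-rectifying writes $a_u=s_uz_u$, where $s_u=0$ if $u$ is a ReLU with $z_u\le0$, and $s_u=1$ otherwise. We call $\bs(\bx,\bth)=(s_u)_u$ the \emph{pattern} of $\bx$ at $\bth$.

Let $R\le 2S^L$ be the number of directed paths that start at a source and have at least one arc. Let $\Phi(\bth)\in\R^R$ list the products of the weights along these paths. Its entries are polynomials in $\bth$ of degree at most $L$. For a unit $u$ and a binary vector $\bs$, define $\bh_u(\bx,\bs)\in\R^R$ as follows. At a path ending in $u$, its entry is the value of the source times the product of $s_{u'}$ over the interior nodes $u'$ of the path. At all other paths it is zero.

\begin{lem}\label{paths}
Let $\bs=\bs(\bx,\bth)$.\\
(i) For every unit $u$, we have $z_u(\bx,\bth)=\langle\bh_u(\bx,\bs),\Phi(\bth)\rangle$.\\
(ii) If $\sgn\langle\bh_u(\bx,\bs),\Phi(\bth')\rangle=\sgn z_u(\bx,\bth)$ for all $u$, then $\sgn z_u(\bx,\bth')=\sgn z_u(\bx,\bth)$ for all $u$.
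\end{lem}

\begin{proof}
Expanding the recursion gives (i). The vector $\bh_u(\bx,\bs)$ involves $\bs$ only at levels below that of $u$. If $\bs(\bx,\bth')$ agrees with $\bs$ at those levels, then (i) gives $z_u(\bx,\bth')=\langle\bh_u(\bx,\bs),\Phi(\bth')\rangle$. Thus, (ii) follows by induction on the level.
\end{proof}

\subsection{Counting patterns}

\begin{lem}[\cite{Warren,GJ}]\label{warren}
If $M\ge W$, then $M$ real polynomials of degree at most $D$ in $W$ variables realize at most $(8eDM/W)^W$ sign vectors in $\{-1,0,1\}^M$.
\end{lem}

In particular, the number of sign vectors is at most $(8eDM)^W$ for every $M\ge1$. Let $N(m)$ be the largest number of tuples $(\bs(\bx_1,\bth),\dots,\bs(\bx_m,\bth))$ that occur for $m$ fixed inputs as $\bth$ varies. Counting level by level, as in \cite{BHLM}, produces a factor $m^{WL}$. We shall take $m$ to be exponential in $L$, so we need the following refinement.

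\begin{lem}\label{count}
For every $m\ge1$, we have $N(m)\le\big(2L^2(mS+1)\big)^W(8eLS)^{WL}$.
\end{lem}

\begin{proof}
The proof is given in Appendix~\ref{appA}.
\end{proof}

\section{Properties of general DNNs}\label{sec:prop}

\subsection{Function approximation via partition of the parameter space}

We classify parameter vectors by their behavior on a list of auxiliary inputs. The aim is that the class of $\bth$ should determine the pattern of a further random input.

Fix an integer $Q\ge1$. A \emph{probe} consists of an input $\bx$ and an integer $r_u\in\{1,\dots,Q\}$ for each unit $u$. Consider a list of $m$ probes and a parameter vector $\bth$, and put $\bv=\Phi(\bth)$. There are $M=mU$ pairs $k=(\text{probe},\text{unit})$, which we call \emph{indices}. Each has a vector and a multiplier,
\[
\bh_k=\bh_u(\bx,\bs(\bx,\bth)),\qquad \omega_k=2^{r_u/Q}\in[1,2].
\]
An index is \emph{null} if $\langle\bh_k,\bv\rangle=0$, and \emph{live} otherwise. For a live index, put
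\[
\bg_k=\bh_k/\langle\bh_k,\bv\rangle,\qquad\text{so that}\qquad\langle\bg_k,\bv\rangle=1.
\]
A \emph{basis} is a set $B$ of live indices whose vectors form a basis of the span of all live vectors. Its \emph{score} is
\[
\score(B)=\vol(\bg_i:i\in B)\prod_{i\in B}\omega_i .
\]

\begin{lem}\label{volume}
Let $B$ be a basis of maximal score, let $k$ be live, and write $\bg_k=\sum_{i\in B}c_{ki}\bg_i$. Then $|c_{ki}|\le2$ for all $i\in B$, and $c_{ki}\ge1/R$ for some $i\in B$.
\end{lem}

\begin{proof}
We may assume that $k\notin B$. If $c_{ki}\neq0$, then exchanging $i$ for $k$ gives a basis and multiplies the score by $|c_{ki}|\omega_k/\omega_i$. Hence, $|c_{ki}|\le2$. Pairing with $\bv$ gives $\sum_ic_{ki}=1$, and this sum has at most $R$ terms.
\end{proof}

We say that $i$ \emph{leads} $k$ if $c_{ki}\ge1/R$. There are too many bases to find the best one by comparing scores in pairs. The multipliers allow us to find it with only $M$ tests. Call the list \emph{isolated at $\bth$} if the score of one basis is at least $2^{1/(2Q)}$ times that of every other basis. With $p=2QM$, define for each live index
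\begin{equation}\label{vote}
V_k=\sum_{B\ni k}\score(B)^p-\sum_{B\not\ni k}\score(B)^p .
\end{equation}

\begin{lem}\label{isolate}
(i) Fix $\bth$ and the inputs of the probes, and draw their integers independently and uniformly. Then the list is isolated at $\bth$ with probability at least $1-M/Q$.\\
(ii) If the list is isolated at $\bth$, then the basis of maximal score is $\{k:V_k>0\}$.
\end{lem}

\begin{proof}
(i) We follow \cite{MVV}. Let $k$ lie in some but not all bases. Consider the ratio of the best score of a basis containing $k$ to the best score of a basis avoiding $k$. When the other multipliers are fixed, this ratio is proportional to $\omega_k$. It therefore lies in $(2^{-1/(2Q)},2^{1/(2Q)})$ for at most one of the $Q$ values of $\omega_k$. With probability at least $1-M/Q$, this happens for no $k$. In that case, let $B$ have maximal score, let $B'\ne B$ be a basis, and take $k\in B\setminus B'$. The ratio for $k$ is at least $1$, and hence at least $2^{1/(2Q)}$. Thus, $\score(B)\ge2^{1/(2Q)}\score(B')$.

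(ii) In (\ref{vote}), the term of the best basis is at least $2^M$ times each of the fewer than $2^M$ other terms, in absolute value. It therefore decides the sign.
\end{proof}

The \emph{record} of $\bth$ for a given list consists of the answers to four rounds of tests.
\begin{enumerate}
\item[R1.] The patterns of the $m$ inputs. These determine the vectors $\bh_k$.
\item[R2.] The signs of $\langle\bh_k,\bv\rangle$ for all $k$. These determine the live indices and the bases.
\item[R3.] The signs of $V_k$ for all live $k$. Put $B=\{k:V_k>0\}$, and stop if $B$ is not a basis.
\item[R4.] The signs of $c_{ki}-j/(4R^2)$ for all live $k$, all $i\in B$ and $j=0,\dots,8R^2$, where $\bg_k=\sum_{i\in B}c_{ki}\bg_i$.
\end{enumerate}
Once the earlier answers are fixed, each of R2--R4 asks for signs of fixed polynomials in $\bth$. In R2, they have degree at most $L$. In R3, we multiply by the positive number $\prod_{k\text{ live}}\langle\bh_k,\bv\rangle^p$ and obtain degree at most $pML$, since $p$ is even. In R4, we write $\bh_k=\sum_{i\in B}b_{ki}\bh_i$ with fixed coefficients $b_{ki}$. Then
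\begin{equation}\label{coef}
c_{ki}=b_{ki}\,\langle\bh_i,\bv\rangle/\langle\bh_k,\bv\rangle,
\end{equation}
and clearing the denominator, whose sign is known, gives degree at most $L$.

A \emph{core} of a list at $\bth$ is a set of indices that contains
\begin{enumerate}
\item[(a)] null indices whose vectors span the vectors of all null indices;
\item[(b)] a basis $B$ of maximal score; and
\item[(c)] for each $i\in B$, a set $B_i$ of indices led by $i$ such that $(\bg_k)_{k\in B_i}$ is a basis of the span of $\{\bg_k: i\text{ leads }k\}$, and has maximal volume among such sets.
\end{enumerate}
There is always a core with at most $2R+R^2\le3R^2$ indices. A probe is \emph{essential} if every core contains one of its indices. Thus, however long a list is, at most $3R^2$ of its probes are essential.

\begin{lem}\label{infer}
Consider probes $0,1,\dots,m$ with inputs $\bx_0,\dots,\bx_m$. Suppose that the list $1,\dots,m$ is isolated at $\bth$, and that probe $0$ is not essential in the list $0,\dots,m$ at $\bth$. If $\bth'$ has the same record as $\bth$ for the list $1,\dots,m$, then
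\[
\sgn z_u(\bx_0,\bth')=\sgn z_u(\bx_0,\bth)\qquad\text{for every unit }u.
\]
\end{lem}

\begin{proof}
All vectors $\bh_k$ and $\bg_k$ are formed at $\bth$. Put $\bv'=\Phi(\bth')$, and take a core that avoids probe $0$. By Lemma~\ref{paths}, it suffices to show that $\langle\bh_l,\bv'\rangle$ and $\langle\bh_l,\bv\rangle$ have the same sign for each index $l$ of probe $0$.

If $l$ is null, then by (a), $\bh_l$ is a linear combination of vectors of null indices of the probes $1,\dots,m$. These are orthogonal to $\bv'$ by R2, and so is $\bh_l$.

Suppose that $l$ is live. The basis $B$ in (b) lies in the shorter list. Hence, the live vectors of the two lists have the same span, and $B$ also has maximal score in the shorter list. By Lemma~\ref{isolate}(ii), it is the set found in R3. For each live index $k$ of the shorter list, put
\[
D_k=\langle\bg_k,\bv'\rangle=\langle\bh_k,\bv'\rangle/\langle\bh_k,\bv\rangle ,
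\]
which is positive by R2. By Lemma~\ref{volume}, some $i\in B$ leads $l$. Let $k\in B_i$, and let $c'_{ki}$ be the value of (\ref{coef}) at $\bv'$. Since $c_{ki}\in[1/R,2]$, round R4 gives
\[
|c'_{ki}-c_{ki}|\le\frac1{4R^2}\le\frac{c_{ki}}{4R}.
\]
By (\ref{coef}), $D_k/D_i=c_{ki}/c'_{ki}$. Therefore,
\begin{equation}\label{ratio}
|D_k/D_i-1|\le\frac1{4R-1}\le\frac1{3R}\qquad(k\in B_i).
\end{equation}
By (c), we can write $\bg_l=\sum_{k\in B_i}\alpha_k\bg_k$. Exchanging $k$ for $l$ multiplies the volume by $|\alpha_k|$, so $|\alpha_k|\le1$. Pairing with $\bv$ gives $\sum_k\alpha_k=1$. Now (\ref{ratio}) yields
\[
\frac{\langle\bh_l,\bv'\rangle}{\langle\bh_l,\bv\rangle}=\sum_{k\in B_i}\alpha_kD_k
=D_i\Big(1+\sum_{k\in B_i}\alpha_k\,(D_k/D_i-1)\Big)\ge\frac23D_i>0 .\qedhere
\]
\end{proof}

The numbers $D_i$, $i\in B$, are never compared with one another, and they may differ by arbitrarily large factors. This is why no bound on the weights is required.

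\begin{thm}\label{partition}
Let $\mu$ be any Borel probability measure on $\R^d$, and let $0<\varepsilon\le1/2$. Then $\R^W$ can be partitioned into at most
\[
(S^L/\varepsilon)^{CW}
\]
cells with the following property. For each cell $\cC$, there is a Borel set $X_\cC$ with $\mu(X_\cC)\ge1-\varepsilon$ such that, for every $\bx\in X_\cC$ and every unit $u$, the sign of $z_u(\bx,\bth)$ is the same for all $\bth\in\cC$.
\end{thm}

\begin{proof}
The proof is given in Appendix~\ref{appB}.
\end{proof}

A bound on the VC dimension gives cells in which any two networks disagree on a small set, but that set depends on the pair. Here, one exceptional set serves the whole cell. Consequently, all the regions $\{\cN_\bth>0\}$ with $\bth\in\cC$ lie between two fixed sets that differ by measure at most $\varepsilon$.

The exponent is essentially optimal. If $\mu$ is uniform on $V$ shattered points, then at least $2^{V/2}$ cells are needed, and there are architectures with $V\ge cWL\log(W/L)$ \cite{BHLM}.

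\subsection{Stability and the number of weights}

We use the model for the inputs from \cite{BS}.

\medskip\noindent(A) The distribution $\mu$ is a mixture of probability measures $\mu_1,\dots,\mu_K$ on $\R^d$. There is a $\kappa>0$ such that, for every $j$, every $1$-Lipschitz function $g$ and every $t\ge0$,
\[
\mu_j\big(|g-\E_{\mu_j}g|\ge t\big)\le2e^{-dt^2/(2\kappa)} .
\]

The Gaussian $N(\mathbf 0,\mathbf I/d)$ satisfies (A) with $K=\kappa=1$. The uniform measure on the unit sphere satisfies it with $K=1$ and an absolute constant $\kappa$. Let $\chi$ be the support of $\mu$. We draw $n$ independent samples: $j_i$ is the component of the $i$-th sample, and $\bx_i\sim\mu_{j_i}$.

\begin{lem}\label{conc}
If $\mu_j(A)\ge1/4$, then $\E_{\mu_j}\exp\big(d\,\dist(\bx,A)^2/(8\kappa)\big)\le9$.
\end{lem}

\begin{proof}
Let $g=\dist(\cdot,A)$, with mean $\bar g$. Since $g$ vanishes on $A$, (A) gives $d\bar g^2\le2\kappa\ln8$. The variable $Y=d(g-\bar g)^2/(4\kappa)$ satisfies $\Pr(Y\ge t)\le2e^{-2t}$, so $\E e^Y\le3$. As $g^2\le2\bar g^2+2(g-\bar g)^2$, the expectation in the statement is at most $3\sqrt8<9$.
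\end{proof}

\begin{thm}\label{main}
Assume (A), fix an architecture and $\delta\in(0,1)$, and put
\begin{equation}\label{Delta}
\Delta^2=C\kappa\,\frac{n+(W+K)L\log(S+K)+\log(1/\delta)}{nd}.
\end{equation}
With probability at least $1-\delta$, the following holds simultaneously for all $\bth\in\R^W$, all thresholds $t_1,\dots,t_K\in\R$ and all signs $\sigma_1,\dots,\sigma_K\in\{\pm1\}$. If the sets
\[
H_j=\{\bx\in\chi:\ \sigma_j(\cN_\bth(\bx)-t_j)\ge0\}
\]
satisfy $\mu_j(H_j)\ge1/2$ for every $j$, then
\begin{equation}\label{distance}
\frac1n\sum_{i=1}^n\dist(\bx_i,H_{j_i})^2\le\Delta^2 .
\end{equation}
\end{thm}

\begin{proof}
Add $K$ input nodes and join them to the output by arcs with new parameters $-t_1,\dots,-t_K$. On the input $(\bx,\be_j)$, where $\be_j$ is the $j$-th coordinate vector, the enlarged network returns $\cN_\bth(\bx)-t_j$. Apply Theorem~\ref{partition} to this network, with $\varepsilon=1/(4K)$ and with the law of $(\bx,\be_j)$ for uniform $j$ and $\bx\sim\mu_j$. The number $N_0$ of cells satisfies
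\[
\log N_0=O\big((W+K)L\log(S+K)\big).
\]
For each cell $\cC$ and each $j$, the set $\{\bx:(\bx,\be_j)\notin X_\cC\}$ has $\mu_j$-measure at most $1/4$. Put
\[
A_j=H_j\cap\{\bx:(\bx,\be_j)\in X_\cC\},
\]
where $\cC$ is the cell containing the enlarged parameter vector. The sign of the output is constant over $\cC$ at each point of $X_\cC$. Hence, $(A_1,\dots,A_K)$ depends only on $\cC$ and the signs $\sigma_j$, and it takes at most $2^KN_0$ values. These values do not depend on the sample. Moreover, $\mu_j(H_j)\ge1/2$ implies $\mu_j(A_j)\ge1/4$.

Fix one tuple with $\mu_j(A_j)\ge1/4$ for all $j$. By Lemma~\ref{conc}, independence and Markov's inequality,
\[
\frac d{8\kappa}\sum_{i=1}^n\dist(\bx_i,A_{j_i})^2\le n\ln9+\ln\frac{2^KN_0}\delta
\]
except with probability $\delta/(2^KN_0)$. A union bound over the tuples and the inclusions $A_j\subseteq H_j$ give (\ref{distance}).
\end{proof}

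Let $\Lip(\cN_\bth)$ be the Lipschitz constant of the network on $\chi$. A labeled point $(\bx_i,y_i)$ with $y_i=\pm1$ is \emph{$r$-robustly classified} if $y_i\cN_\bth(\bx)>0$ for all $\bx\in\chi$ with $\|\bx-\bx_i\|<r$.

\begin{cor}[Law of robustness]\label{lawcor}
On the event of Theorem~\ref{main}, the following hold for all $\bth\in\R^W$, all labels and all $\gamma>0$.\\
(i) Let $y_1,\dots,y_n\in\R$, and let $\hat\sigma^2=\min_{t_1,\dots,t_K}\frac1n\sum_i(y_i-t_{j_i})^2$. Then
\[
\Big(\frac1n\sum_{i=1}^n(\cN_\bth(\bx_i)-y_i)^2\Big)^{1/2}\le\hat\sigma-\gamma
\qquad\text{implies}\qquad
\Lip(\cN_\bth)\ge\frac{\gamma}{\sqrt2\,\Delta}.
\]
(ii) Let $y_1,\dots,y_n\in\{\pm1\}$, and let $\beta$ be the best accuracy of a rule that assigns one label to each component. If at least $(\beta+\gamma)n$ points are $r$-robustly classified, then $r\le\Delta/\sqrt\gamma$.
\end{cor}

\begin{proof}
(i) Let $t_j$ be a median of $\cN_\bth$ under $\mu_j$. Let $H_j^+$ and $H_j^-$ be the sets for $\sigma_j=1$ and $\sigma_j=-1$. Both have $\mu_j$-measure at least $1/2$, and
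\[
(\cN_\bth(\bx_i)-t_{j_i})^2\le\Lip(\cN_\bth)^2\big(\dist(\bx_i,H^+_{j_i})^2+\dist(\bx_i,H^-_{j_i})^2\big).
\]
By (\ref{distance}), the root mean square of $\cN_\bth(\bx_i)-t_{j_i}$ is at most $\sqrt2\,\Delta\Lip(\cN_\bth)$. By the triangle inequality, it is at least $\gamma$.

(ii) Take $t_j=0$, and choose $\sigma_j$ so that $\mu_j(H_j)\ge1/2$. At most $\beta n$ points have $y_i=\sigma_{j_i}$. Thus, at least $\gamma n$ robustly classified points have $y_i=-\sigma_{j_i}$, and each of them is at distance at least $r$ from $H_{j_i}$. By (\ref{distance}), $\gamma r^2\le\Delta^2$.
\end{proof}

For $K=1$ and fixed $\kappa$, $\gamma$ and $\delta$, part (i) is (\ref{law}). The term $\sqrt d$ there is the smaller one only when $WL\log S<n$, that is, when the VC dimension is $O(n)$.

If bounded labels are drawn from a conditional law given $\bx$, then $\hat\sigma^2$ converges to the variance of the label within components. This is at least the noise level $\E\operatorname{Var}(y\mid\bx)$, which is the benchmark in \cite{BS}.

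\begin{exam}
Take one hidden layer of $P$ ReLUs, uniform points on the sphere, and independent uniform labels $\pm1$. Then $W,S=O(Pd)$ and $L=2$. With high probability, every interpolating network has Lipschitz constant at least $c\min\{\sqrt d,\sqrt{n/(P\log(2Pd))}\}$ on the sphere, in agreement with \cite{Shmalo}. With any fixed number $\ell$ of hidden layers of width $P$, the second term becomes $\sqrt{nd/((Pd+P^2)\log(2Pd))}$, up to a factor depending on $\ell$.
\end{exam}

Pruning and architecture search choose the graph from the data. This does not evade the law.

\begin{cor}\label{sparse}
Fix $S$ and $L$, and replace $(W+K)L\log(S+K)$ in (\ref{Delta}) by $(S+K)L\log(S+K+d)$. Then Theorem~\ref{main} and Corollary~\ref{lawcor} hold simultaneously for all networks with at most $S$ arcs and depth at most $L$.
\end{cor}

\begin{proof}
Each such network belongs to an architecture in which every arc has its own parameter. Up to renaming the units, there are at most $(S+d)^{CS}$ of these architectures. Divide $\delta$ by this number and take a union bound.
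\end{proof}

\subsection{Stability via depth}

We now show that the factor $L$ in (\ref{law}) cannot be removed. The network below splits the coordinates into short blocks. In each block, it looks up the label in a table that is stored with $b$ bits per weight. Averaging over the blocks provides the stability.

\begin{thm}\label{upper}
Let $\bx_1,\dots,\bx_n$ be independent samples from $N(\mathbf 0,\mathbf I/d)$, where $n\ge2$, and put $q=\lceil\log_2n\rceil+5$. Let $1\le b\le\sqrt n$ be a power of two, let $\delta\in(0,1)$, and let $J$ be an integer with $23\ln(n/\delta)\le J\le d/q$. There is an architecture with
\[
S=O(Jn/b),\qquad L=O(b+\log n),
\]
for which the following holds with probability at least $1-\delta$. For all labels $y_i\in\{\pm1\}$, some choice of weights, of absolute value at most $20q\sqrt d$, satisfies
\[
\cN_\bth(\bx_i)=y_i\quad(1\le i\le n),\qquad\Lip(\cN_\bth)\le40q\sqrt{d/J}.
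\]
\end{thm}

\begin{proof}
The proof is given in Appendix~\ref{appC}.
\end{proof}

This network classifies every point robustly at radius $\sqrt{J/d}/(40q)$. Hence, it matches both parts of Corollary~\ref{lawcor} up to logarithmic factors.

\begin{cor}\label{sharp}
Draw $n$ points from $N(\mathbf 0,\mathbf I/d)$ with independent uniform labels $\pm1$. Let $C\log n\le L\le\sqrt n$ and $C\log^{3/2}n\le\Lambda\le c\sqrt d$. Let $S^*$ be the least number of arcs in a network of depth at most $L$, with arbitrary real weights, that interpolates the data and is $\Lambda$-Lipschitz. With probability $1-O(1/n)$,
\[
\frac{c}{\log(nd)}\cdot\frac{nd}{\Lambda^2L}\ \le\ S^*\ \le\ C\log^2n\cdot\frac{nd}{\Lambda^2L}.
\]
\end{cor}

\begin{proof}
Take $\delta=1/n$. With probability $1-O(1/n)$, we have $\hat\sigma\ge1/2$. For a fixed $S$, Corollaries~\ref{lawcor}(i) and~\ref{sparse} then show that an interpolant with at most $S$ arcs can exist only if
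\[
nd\le C\Lambda^2\big(n+SL\log(nd)\big).
\]
The term $C\Lambda^2n$ is at most $nd/2$, because $\Lambda\le c\sqrt d$. This gives the lower bound. For the upper bound, apply Theorem~\ref{upper} with $J=\lceil1600q^2d/\Lambda^2\rceil$, and with $b$ a power of two comparable to a small multiple of $L$. The conditions on $J$ follow from the range of $\Lambda$.
\end{proof}

\section{Conclusions}\label{sec:con}

We proved the law of robustness for networks with CPWL activation functions on arbitrary DAGs and with arbitrary real weights, both for the Lipschitz constant and for the radius of robust classification. Up to logarithmic factors, stable interpolation of random data is governed by the product of the number of weights and the depth. This sets a limit on the use of sparsity for stability: at a given depth, a network that is too sparse cannot be both stable and accurate on such data. The main tool is a partition of the parameter space that holds for every input distribution.

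Three questions remain. We have not removed the logarithmic factors, so the exact conjecture of \cite{BLN} is not settled here. Our upper bound matches the lower bound only for $L\le\sqrt n$. Finally, the expansion along paths does not apply to sigmoid or softmax layers inside the network, and we do not know whether the law holds for them when the weights are unbounded.

\appendix

\section{Proof of Lemma~\ref{count}}\label{appA}

\emph{Step 1: at most $W$ inputs.} Once the patterns below a given level are fixed, the values $z_u(\bx_i,\bth)$ at that level are at most $WS$ fixed polynomials of degree at most $L$. Applying Lemma~\ref{warren} at each level gives
\begin{equation}\label{small}
N(W)\le(8eLS)^{WL}.
\end{equation}

\emph{Step 2: general position.} Fix $m$ inputs. Let $\Sigma$ be the set of tuples of patterns that occur, and choose a witness $\bth_\bs$ for each $\bs\in\Sigma$. Let $t=(i,u)$ range over the pairs of an input and a ReLU unit.

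Perturb the computation on $\bx_i$ by subtracting a number $\eta_t$ from the argument of the ReLU at $u$. Denote the resulting argument by $\zeta_t(\bth)$. Define $\zeta^\bs_t(\bth)$ by the same recursion, with each ReLU replaced by multiplication by the corresponding entry of $\bs$. This is a polynomial of degree at most $L$ in $\bth$, and it involves only the part of $\bs$ that belongs to $\bx_i$. As a function of $\bet=(\eta_t)_t$, it equals $-\eta_t$ plus an affine function of the perturbations at lower levels. Put
\[
P_\bs=\{\bth:\ \zeta^\bs_t(\bth)\ge0\text{ whenever }s_t=1,\quad \zeta^\bs_t(\bth)\le0\text{ whenever }s_t=0\}.
\]
Induction on the level shows that $\zeta^\bs_t=\zeta_t$ on $P_\bs$, for every $t$.

For $t$ at level $\ell$, restrict $\eta_t$ to the interval $[\tau^{L+1-\ell},2\tau^{L+1-\ell}]$. Then
\[
\zeta_t^\bs(\bth_\bs)=z_u(\bx_i,\bth_\bs)-\eta_t(1+o(1))\qquad\text{as }\tau\to0 .
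\]
Since $\Sigma$ is finite, we can fix $\tau>0$ so that $\bth_\bs\in P_\bs$ for all $\bs\in\Sigma$ and all $\bet$ in this box.

For every $\bs$ and every set $T$ of pairs, the map $(\bth,\bet)\mapsto(\zeta^\bs_t)_{t\in T}$ is a submersion, because its derivative in $(\eta_t)_{t\in T}$ is triangular with diagonal entries $-1$. By the parametric form of Sard's theorem, we can fix $\bet$ in the box so that, for all $\bs$ and $T$, the gradients $\nabla\zeta^\bs_t$, $t\in T$, are linearly independent at every point of
\[
Z_{\bs,T}=\{\bth:\ \zeta^\bs_t(\bth)=0\text{ for all }t\in T\}.
\]
Thus, $Z_{\bs,T}$ is a manifold, and it is empty if $|T|>W$.

By Sard's theorem again, there is a point $\bq\in\R^W$ that is a regular value of all the maps $Z_{\bs,T}\times\R^T\to\R^W$ given by $(\bth,\bm\lambda)\mapsto\bth-\sum_{t\in T}\lambda_t\nabla\zeta^\bs_t(\bth)$. Every real solution of the square system
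\begin{equation}\label{lagrange}
\bth-\bq=\sum_{t\in T}\lambda_t\nabla\zeta^\bs_t(\bth),\qquad\zeta^\bs_t(\bth)=0\quad(t\in T)
\end{equation}
then has an invertible Jacobian. For $|T|\le W$, the system has at most $2W$ equations of degree at most $L$. By B\'ezout's theorem, it has at most $L^{2W}$ real solutions.

\emph{Step 3: nearest points.} For $\bs\in\Sigma$, let $\bth^*_\bs$ be a point of the nonempty closed set $P_\bs$ that is nearest to $\bq$, and let $T=\{t:\zeta_t(\bth_\bs^*)=0\}$. Then $\bth_\bs^*\in Z_{\bs,T}$, so $|T|\le W$. The constraints outside $T$ are strict at $\bth^*_\bs$. Hence, this point is a local minimum of the distance to $\bq$ on $Z_{\bs,T}$, and it solves (\ref{lagrange}) for some $\bm\lambda$.

The system (\ref{lagrange}) is determined by $T$ and by the restriction of $\bs$ to the at most $W$ inputs that occur in $T$. There are at most $(mS+1)^W$ choices of $T$, and at most $N(W)$ restrictions for each. Thus, $\bth^*_\bs$ takes at most $(mS+1)^WN(W)L^{2W}$ values. Finally, $\bth^*_\bs$ determines $T$, and it determines $s_t$ for $t\notin T$ through the sign of $\zeta_t$. Each value therefore arises from at most $2^W$ members of $\Sigma$. Together with (\ref{small}), this proves the lemma. \qed

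\section{Proof of Theorem~\ref{partition}}\label{appB}

Put
\[
m=\lceil12R^2/\varepsilon\rceil,\qquad M=mU,\qquad Q=\lceil4M/\varepsilon\rceil .
\]
A random probe has its input drawn from $\mu$, and its integers drawn independently and uniformly from $\{1,\dots,Q\}$. Let $\cF_\bth$ be the set of lists of probes $(\pi_0,\dots,\pi_m)$ for which $(\pi_1,\dots,\pi_m)$ is not isolated at $\bth$, or $\pi_0$ is essential at $\bth$. This condition is semialgebraic in $\bth$ and the inputs jointly, so it is measurable.

\emph{Step 1: one parameter vector.} Fix $\bth$, and draw $m+1$ independent probes. The definition of an essential probe does not depend on the order of the list, and at most $3R^2$ probes are essential. By symmetry, $\pi_0$ is essential with probability at most $3R^2/(m+1)\le\varepsilon/4$. By Lemma~\ref{isolate}(i),
\begin{equation}\label{single}
\Pr(\cF_\bth)\le\varepsilon/4+M/Q\le\varepsilon/2 .
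\end{equation}

\emph{Step 2: all parameter vectors.} We bound the VC dimension $V$ of the family $\{\cF_\bth\}$. Fix a list of $m+1$ probes. It has at most $2M$ indices. For each of the at most $2^{2M}$ binary vectors that could be its tuple of patterns, form the vectors $\bh_k$ and consider the following tests:
\begin{itemize}
\item the signs of $\langle\bh_k,\Phi(\bth)\rangle$;
\item for any two linearly independent sets of indices, the comparison of their volumes $\vol(\bg_k)$, and of their scores, with and without the factor $2^{1/(2Q)}$;
\item for each linearly independent set and each vector in its span, the comparisons of the coefficients (\ref{coef}) with $1/R$.
\end{itemize}
After squaring where necessary and clearing denominators, these are the signs of $2^{O(M)}$ polynomials in $\bth$ of degree at most $4ML$. The tests of the first kind determine the actual patterns, level by level, and also the live indices. The remaining tests then determine isolation and all cores. Hence, these signs decide whether the list belongs to $\cF_\bth$.

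If $V\ge W$ lists are shattered, Lemma~\ref{warren} gives $2^V\le(2^{O(M)}V/W)^W$, where we used $L\le M$. Therefore, $V=O(WM)$.

We use the following standard bound \cite[Theorem~8.3.23]{Ver}. For a family of sets of VC dimension at most $V$, where $V\ge1$, and for $T$ independent samples, the expected supremum of the difference between empirical frequency and probability is at most $C\sqrt{V/T}$. Draw $T=O(WM/\varepsilon^2)$ independent lists $(\pi_0^t,\Pi^t)$, where $\Pi^t$ consists of $m$ probes. With a sufficiently large constant in $T$, this bound and (\ref{single}) give
\[
\E\,\sup_\bth\frac1T\sum_{t=1}^T\mathbf 1\big[(\pi^t_0,\Pi^t)\in\cF_\bth\big]\le\varepsilon .
\]
Fix $\Pi^1,\dots,\Pi^T$ for which the conditional expectation is at most $\varepsilon$. A supremum of expectations is at most the expectation of the supremum. Thus, for every $\bth$ there is a $t$ with
\begin{equation}\label{good}
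\Pr_{\pi_0}\big((\pi_0,\Pi^t)\in\cF_\bth\big)\le\varepsilon .
\end{equation}
Let $\cC$ be the set of parameter vectors that have the same record as $\bth$ for $\Pi^t$. Let $X_\cC$ be the set of inputs $\bx$ at which $\sgn z_u(\bx,\cdot)$ is constant on $\cC$ for every $u$. Both sets are semialgebraic. By Lemma~\ref{infer} and (\ref{good}), $\mu(X_\cC)\ge1-\varepsilon$. The sets $\cC$ obtained in this way cover $\R^W$.

\emph{Step 3: the number of cells.} For one list $\Pi^t$, round R1 has at most $N(m)$ outcomes. Applying Lemma~\ref{warren} to R2, R3 and R4 in turn bounds the number of records by
\[
N(m)\cdot(8eLM)^W\cdot(8epLM^2)^W\cdot\big(8eLMR(8R^2+1)\big)^W .
\]
Each of $L$, $R$, $m$, $M$, $p$ and $T$ is at most $(S^L/\varepsilon)^{O(1)}$. By Lemma~\ref{count}, $N(m)\le(S^L/\varepsilon)^{O(W)}$. Hence, the $T$ lists give at most $(S^L/\varepsilon)^{CW}$ sets in total. The required property passes to subsets, so removing overlaps turns the cover into a partition. \qed

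\section{Proof of Theorem~\ref{upper}}\label{appC}

\emph{Step 1: a table.} We first give one architecture that computes every function $g:\{0,1\}^q\to\{0,1\}$. Split the argument $\bc$ into two parts $(a,l)$, where $l$ has $\log_2b$ bits and is read as an integer in $\{0,\dots,b-1\}$.

The indicators $e_a$ and $e'_l$ of the values of the two parts are built one bit at a time. If $e$ indicates a prefix and $c$ is the next bit, then $\ReLU(e-c)$ and $\ReLU(e+c-1)$ indicate its two extensions. This takes $O(2^q/b+b)$ arcs and $O(q)$ levels. Next, compute
\[
w_0=\sum_ae_a\sum_{l=0}^{b-1}g(a,l)4^{-l},\qquad
g_l=\ReLU(2w_l-1)-\ReLU(2w_l-2),\qquad w_{l+1}=4(w_l-g_l),
\]
where each inner sum is a single weight. For the selected $a$, induction gives $w_l=\sum_{l'\ge l}g(a,l')4^{l-l'}$. This number is at least $1$ if $g(a,l)=1$, and at most $1/3$ otherwise. Thus, $g_l=g(a,l)$, and
\[
g(\bc)=\sum_{l=0}^{b-1}\ReLU(g_l+e'_l-1).
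\]
Since $2^q\le64n$ and $b\le\sqrt n$, the network has $O(n/b)$ arcs and $O(b+q)$ levels. Its weights are at most $4$ in absolute value.

\emph{Step 2: a stable block.} For $\bxi\in\R^q$, put
\[
\rho(\bxi)=\min\{1,|\xi_1|,\dots,|\xi_q|\},\qquad c_i(\bxi)=\mathbf 1[\xi_i>0],\qquad
F(\bxi)=\rho(\bxi)\big(2g(\bc(\bxi))-1\big).
\]
On each closed orthant, $F$ equals $\rho$ or $-\rho$, because $\rho$ vanishes on the boundary. Splitting a segment at the coordinate hyperplanes shows that $F$ is $1$-Lipschitz. Also, $|F|\le1$.

The numbers $\rho$ and $\rho c_i=\min\{\rho,\ReLU(\xi_i)\}$ can be computed with $O(q)$ arcs and levels. Feed $\rho c_i$ to the table in place of $c_i$, and $\rho$ in place of the constant $1$. All units are positively homogeneous, so the output is $\rho\,g(\bc)$ for every $\bxi$. Hence, $F$ is computed exactly with $O(n/b)$ arcs and $O(b+q)$ levels.

\emph{Step 3: averaging.} Take $J$ disjoint blocks $\bxi^1,\dots,\bxi^J$ of $q$ coordinates of $20q\sqrt d\,\bx$. Give each block its own table and function $F_j$, and put
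\[
\cN_\bth(\bx)=\max\Big\{-1,\ \min\Big\{1,\ \frac2J\sum_{j=1}^JF_j(\bxi^j)\Big\}\Big\}.
\]
The size, depth and weights are as stated. By the Cauchy--Schwarz inequality, the Lipschitz constant is at most $(2/\sqrt J)\cdot20q\sqrt d$.

Call block $j$ \emph{good} for $\bx_i$ if, in that block, $\bx_i$ has $\rho=1$ and its code $\bc$ differs from the codes of all other sample points. Each scaled coordinate has standard deviation $20q$, so the first condition fails with probability at most $2q/(20q\sqrt{2\pi})<0.04$. The second fails with probability at most $n2^{-q}\le1/32$. Thus, each block is good with probability more than $0.9$, independently of the other blocks. By Hoeffding's inequality and a union bound, every point has at least $3J/4$ good blocks, except with probability $ne^{-0.045J}\le\delta$.

Given the labels, choose the tables so that $F_j=y_i$ at $\bx_i$ whenever block $j$ is good for $\bx_i$. These requirements concern distinct codes, so they are compatible. At $\bx_i$, we then have
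\[
\frac{y_i}J\sum_{j=1}^JF_j\ge\frac34-\frac14=\frac12 ,
\]
and therefore $\cN_\bth(\bx_i)=y_i$. \qed

\end{document}
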